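\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\SI}{\mathscr I}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Pc}{\mathcal P}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
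\DeclareMathOperator{\Cov}{Cov}

\title[Phase coexistence and free-energy dissipation]{Phase coexistence with almost bounded modified log-Sobolev constants and free-energy dissipation at rate $1/t$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Gibbs point processes on $\R^d$ with bounded birth rates and summable interactions. If there is more than one translation-invariant Gibbs measure, then for some initial law of finite specific free energy, the free energy along the birth-and-death dynamics is not $O(t^{-1}(\log t)^{-2-\varepsilon})$ for any $\varepsilon>0$. The exponent of $t$ is optimal. In every dimension we construct a summable many-body interaction of infinite range with a continuum of ergodic Gibbs measures, for which every finite initial free energy decays as $O(1/t)$. These measures satisfy modified logarithmic Sobolev inequalities in boxes, with constants that can be made to diverge arbitrarily slowly. So, among summable interactions, Steenbeck's uniqueness criterion does not tolerate any growth of the constant.
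\end{abstract}

\maketitle

\section{Functional inequalities and rates of free-energy dissipation in the presence of several Gibbs measures}

An inequality that bounds an entropy by its rate of production makes the dynamics relax exponentially fast and makes the equilibrium concentrated. For an infinite system, both properties are in conflict with a phase transition. We determine how close a point process with several phases can come to having them.

Let $\Omega$ be the space of locally finite subsets of $\R^d$, $d\ge1$, and let $\Pc$ be the set of probability measures on $\Omega$ that are invariant under all translations $\tau_x\eta=\eta-x$. We write $\Lambda_n=[-n,n]^d$, $B_r(x)$ for closed balls, $B_r=B_r(0)$ and $B_r(\eta)=\bigcup_{x\in\eta}B_r(x)$. A subscript $\Lambda$ denotes restriction to $\Lambda$, and $\mathcal F_\Lambda$ is the corresponding $\sigma$-algebra. With $D_xF(\eta)=F(\eta\cup\{x\})-F(\eta)$, put
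\[
\Ent_\nu[F]=\nu[F\log F]-\nu[F]\log\nu[F],\qquad
\D_\nu(F)=\nu\Big[\int (D_xF)(D_x\log F)\dd x\Big].
\]
The Poisson process $\pi$ of intensity one satisfies the \emph{modified logarithmic Sobolev inequality} (MLSI) $\Ent_\pi[F]\le\D_\pi(F)$, see \cite{Wu}. The relative entropy is denoted by $I$, and the \emph{specific relative entropy} is
\[
\SI(\mu\,|\,\nu)=\lim_{n\to\infty}|\Lambda_n|^{-1}I(\mu_{\Lambda_n}\,|\,\nu_{\Lambda_n}).
\]

An \emph{energy function} is a measurable, translation-invariant, real function $H$ of finite configurations with $H(\emptyset)=0$. For disjoint $\xi,\eta$ let $H(\xi\,|\,\eta)=H(\xi\cup\eta)-H(\eta)$. The \emph{birth rate}, or Papangelou intensity, is $b(x,\eta)=\e^{-H(\{x\}|\eta)}$.

\begin{definition}\label{def:summable}
We call $H$ \emph{summable} if $b\le\bar b$ for a constant $\bar b$, and if there are $R\in\mathbb N$ and $0\le w\in L^1(\R^d)$ such that
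\begin{equation}\label{eq:summable}
|H(\xi\,|\,\eta)-H(\xi\,|\,\eta')|\le\int w(x-y)\,\one\{\eta\ne\eta'\text{ on }B_1(y)\}\dd y
\end{equation}
whenever $\xi\subset B_1(x)$ and $\eta=\eta'$ on $B_R(x)$.
\end{definition}

\begin{example}
Non-negative pair potentials of compact support and the area interactions $H(\eta)=\gamma|B_r(\eta)|$, $\gamma\in\R$, are summable with $w=0$. These are the two examples with bounded birth rates in \cite{Ste}.
\end{example}

For summable $H$, the limit $H(\xi\,|\,\eta)=\lim_nH(\xi\,|\,\eta_{\Lambda_n})$ exists for all $\eta\in\Omega$ and still satisfies \eqref{eq:summable}. Let $G_{\Lambda,\zeta}(\mathrm d\xi)$ be the probability measure proportional to $\e^{-H(\xi|\zeta_{\Lambda^c})}\pi_\Lambda(\mathrm d\xi)$. The set $\G(H)$ of \emph{Gibbs measures} consists of those $\nu\in\Pc$ that have these conditional laws in all bounded $\Lambda$. Equivalently, $\nu$ satisfies the GNZ equations with Papangelou intensity $b$, see \cite{Der}. Moreover,
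\begin{equation}\label{eq:lipschitz}
|b(x,\eta)-b(x,\eta')|\le\sum_{y\in\eta\triangle\eta'}\bar w(x-y),\qquad \bar w=\bar b\,(\one_{B_R}+w*\one_{B_1})\in L^1 .
\end{equation}
By \cite[Theorem 2.13]{GK}, the dynamics in which points are born at rate $b$ and die at rate one is therefore the unique solution of a stochastic equation driven by Poisson noise. We write $(T_t)_{t\ge0}$ for its semigroup. For $\nu\in\G(H)$, the quantity $\SI(\mu T_t\,|\,\nu)$ is the excess free energy per volume at time $t$. It is non-increasing in $t$ and does not depend on $\nu$ (Lemma~\ref{lem:finite}). Its qualitative behaviour is studied in \cite{JKSZ1,JKSZ2}.

Adapting lattice arguments from \cite{CMRU,CR}, Steenbeck \cite[Theorem 1.4]{Ste} proved the following. If $\nu\in\Pc$ satisfies $\Ent_\nu[F]\le c\,\D_\nu(F)$ for all bounded local $F>0$, then $\SI(\mu\,|\,\nu)>0$ for all $\mu\in\Pc\setminus\{\nu\}$. For summable $H$ and $\nu\in\G(H)$ this gives $\G(H)=\{\nu\}$. He infers that dissipation is not exponentially fast when phases coexist, and points to the need for quantitative results in that regime.

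For lattice systems of finite range, coexistence is known to rule out much more than a bounded constant. For a class of unbounded spins, Zitt \cite{Zitt} obtains uniqueness already from log-Sobolev constants that grow sublinearly in the side length $n$ of the box. In the low-temperature Ising model with plus boundary condition the constant is at least $n^2$ up to logarithms \cite{BM}. A general linear lower bound on mixing times under coexistence, for quantum spin systems, is proved in \cite{ARS}. In mean-field models, on the other hand, the free energy can decay exponentially although its minimizer is not unique \cite{Mon}.

This leaves two questions. \emph{How fast can the free energy decay when there are several Gibbs measures? And how much growth of the MLSI constant can the uniqueness theorem tolerate?} Our first result replaces ``not exponentially fast'' by a polynomial bound. It assumes nothing about the nature of the phases.

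\begin{theorem}[Lower bound on the free energy]\label{thm:lower}
Let $H$ be summable, let $\G(H)$ have more than one element, and let $\nu\in\G(H)$. Then there is $\mu\in\Pc$ with $\SI(\mu\,|\,\nu)\le1$ and
\[
\int_1^\infty\sqrt{\SI(\mu T_t\,|\,\nu)/t}\,\dd t=\infty .
\]
In particular, $\SI(\mu T_t\,|\,\nu)$ is not $O(t^{-1}(\log t)^{-2-\varepsilon})$ for any $\varepsilon>0$.
\end{theorem}

Our main result is an example which is extremal for both questions.

\begin{theorem}[Coexistence with fast dissipation]\label{thm:example}
Let $d\ge1$ and $\varepsilon>0$, and let $\omega\colon\mathbb N\to[1,\infty)$ be non-decreasing and unbounded. There are a summable $H$ with $|\log b|\le\varepsilon$, a constant $C$ and numbers $\rho_-<\rho_+$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\rho\in[\rho_-,\rho_+]$ there is an ergodic $\nu_\rho\in\G(H)$ of intensity $\rho$ such that
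\[
\Ent_{\nu_\rho}[F]\le C\,\omega(m)\,\D_{\nu_\rho}(F)
\]
for all $m\in\mathbb N$ and all bounded $\mathcal F_{\Lambda_m}$-measurable $F>0$.
\item[(ii)] For all $\mu\in\Pc$, $\nu\in\G(H)$ and $t>0$,
\[
\SI(\mu T_t\,|\,\nu)\le C\,\frac{1+\SI(\mu\,|\,\nu)}{t}.
\]
\end{enumerate}
\end{theorem}

Since $b$ is bounded below, (i) also holds with the weight $b$ inside the Dirichlet form. Together with Steenbeck's theorem, the two results give the following.

\begin{corollary}
Fix $d\ge1$.
\begin{enumerate}
\item[(a)] Let $\omega\colon\mathbb N\to[1,\infty)$ be non-decreasing. An MLSI with constants $O(\omega(m))$ in the boxes $\Lambda_m$, for one $\nu\in\G(H)$, implies $\G(H)=\{\nu\}$ for every summable $H$ if and only if $\omega$ is bounded.
\item[(b)] Let $\alpha>0$. The property that $\SI(\mu T_t\,|\,\nu)=O(t^{-\alpha})$ for all $\mu\in\Pc$ with $\SI(\mu\,|\,\nu)<\infty$, where $\nu\in\G(H)$, implies $\G(H)=\{\nu\}$ for every summable $H$ if and only if $\alpha>1$.
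\end{enumerate}
\end{corollary}

Theorem~\ref{thm:lower} follows by superposition from the next statement.

\begin{proposition}[Patterns that relax late]\label{prop:pattern}
In the setting of Theorem~\ref{thm:lower} there is $c>0$ such that, for every $k_0\in\mathbb N$, some $\mu\in\Pc$ with $\SI(\mu\,|\,\nu)\le1$ satisfies $\sum_{k\ge k_0}\sqrt{2^k\SI(\mu T_{2^k}\,|\,\nu)}\ge c$.
\end{proposition}

To prove it, we arrange two phases in a coarse pattern, which costs little free energy. There are too many patterns for all of them to cost nothing, so the dynamics must erase a typical one. The distance that the dynamics can travel is bounded in terms of the dissipated free energy. This last step is the finite-length argument of {\L}ojasiewicz \cite{Loj}, which also underlies the coarsening bounds of Kohn and Otto \cite{KO}.

Theorem~\ref{thm:example} is modelled on a massless Gaussian field with long-range couplings, whose phases differ by constant shifts. That model relies on unbounded spins and on an exact symmetry, and we have neither. We take instead a weak area interaction whose coefficient is a bounded random field. The field fluctuates around a second field of much longer range, the second around a third, and so on. The fluctuations are summable, so the \emph{law} of the points remembers the value $s$ at the top of this hierarchy. Given the points, however, the fields forget $s$, and hence all values of $s$ lead to the same birth rate. Most of the work goes into showing that they forget it uniformly in the configuration.

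Passing information through a sequence of scales to create non-uniqueness goes back to Dyson \cite{Dys} and to Bramson and Kalikow \cite{BK}. Long-range lattice interactions with a continuum of phases are known from convexity arguments \cite{Isr}, which do not provide functional inequalities. Deriving such an inequality from a log-concave auxiliary field is an idea we take from \cite{BB}.

We close with two limitations. The interaction in Theorem~\ref{thm:example} is a many-body interaction of infinite range, and we do not claim that such an example exists with finite range or with a pair potential. Also, the two theorems determine the power of $t$, but leave a factor of about $(\log t)^2$ undecided.

\section{Proofs}

Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:torus} constructs the example on a torus, and Section~\ref{sec:limit} passes to $\R^d$ and proves Theorem~\ref{thm:example}. Two technical lemmas are proved in Section~\ref{sec:technical}.

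\subsection{The lower bound}\label{sec:lower}

Write $G_n=G_{\Lambda_n,\emptyset}$. The following finite-volume estimates are proved at the end of this subsection.

\begin{lemma}\label{lem:finite}
Let $H$ be summable and $\mu\in\Pc$.
\begin{enumerate}
\item[(a)] There are $\varepsilon_m\to0$ such that, for every $\zeta$,
\[
G_{\Lambda_{m+R},\zeta}\ge\e^{-\varepsilon_m|\Lambda_m|}G_m,\qquad (G_{\Lambda_{m+R},\zeta})_{\Lambda_m}\le\e^{\varepsilon_m|\Lambda_m|}G_m .
\]
In the first inequality, $G_m$ puts no points outside $\Lambda_m$.
\item[(b)] The limit $\SI(\mu)=\lim_n|\Lambda_n|^{-1}I(\mu_{\Lambda_n}\,|\,G_n)$ exists and equals $\SI(\mu\,|\,\nu)$ for all $\nu\in\G(H)$. Moreover, $I(\mu_{\Lambda_m}\,|\,G_m)\le|\Lambda_{m+R}|\SI(\mu)+\varepsilon_m|\Lambda_m|$.
\item[(c)] For $n$ in an unbounded set, let $b_n$ be uniformly bounded birth rates in $\Lambda_n$ with $\sup_\eta|b_n(x,\eta_{\Lambda_n})-b(x,\eta)|\to0$ as $n-|x|_\infty\to\infty$. Let $\mu^n_t$ be the law at time $t$ of the corresponding dynamics in $\Lambda_n$, started from $\mu_{\Lambda_n}$. Then $\SI(\mu T_t)\le\liminf_n|\Lambda_n|^{-1}I(\mu^n_t\,|\,G_n)$.
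\item[(d)] We have $\SI(\mu T_t)\le\SI(\mu)$. If $\SI(\mu)\le1$, and $f$ is bounded and local with $|D_xf|\le\beta(x)$, then
$|\mu T_t[f]-\mu[f]|\le C\|\beta\|_1\sqrt{t\,\SI(\mu)}$, where $C$ depends only on $\bar b$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:pattern}]
Take distinct $\nu^\pm\in\G(H)$ and an $\mathcal F_{\Lambda_r}$-measurable $f$ with $|f|\le1$ and $\nu^\pm[f]=\pm\varrho$, where $\varrho>0$. For a large integer $L$, tile $\R^d$ by the \emph{cells} $\Lambda_{L+R}+2(L+R)z$, $z\in\Z^d$, of volume $V_L$. Let $m$ be an odd multiple of $L+R$. A \emph{pattern} is a $2m\Z^d$-periodic function $v\colon\R^d\to\{\pm1\}$ that is constant on cells.

Define $\mu_v\in\Pc$ as follows. Independently in each cell, fill the central translate of $\Lambda_L$ with a sample of $\nu^+$ or $\nu^-$ according to $v$, and leave the rest empty. Then apply a translation uniformly distributed in $\Lambda_m$. By Lemma~\ref{lem:finite}(a), applied cell by cell, the law before translation has density at most $\e^{2k\varepsilon_L|\Lambda_L|}$ with respect to $\nu$ on any union of $k$ cells. Hence
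\begin{equation}\label{eq:cheap}
\SI(\mu_v)\le2\varepsilon_L .
\end{equation}

We detect the pattern with the local function
\[
f_v(\eta)=\max_{s\in\Lambda_m\cap\Z^d}\frac1{|\Lambda_m|}\int_{\Lambda_m}v(x+s)f(\tau_x\eta)\dd x .
\]
It satisfies $|D_xf_v|\le\beta(x)$ for $\beta=2|\Lambda_m|^{-1}\one_{\Lambda_m}*\one_{\Lambda_r}$, and $\|\beta\|_1=2|\Lambda_r|$. Taking for $s$ the integer point nearest to the random translation gives $\mu_v[f_v]\ge\varrho-O(1/L)\ge\varrho/2$, uniformly in $m$ and $v$.

Now choose the signs of $v$ within one period independently and uniformly. For fixed $s$ and $\eta$, the integral in $f_v$ is a sum of $|\Lambda_m|/V_L$ independent signs with coefficients bounded by $V_L$. Put $\lambda=\varrho/(4V_L)$, bound the maximum by a sum, and use $\cosh y\le\e^{y^2/2}$. This shows that some pattern $v$ satisfies
\[
G_{m+r}\big[\e^{\lambda|\Lambda_m|f_v}\big]\le(2m+1)^d\,\e^{\lambda^2V_L|\Lambda_m|/2}.
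\]
If $\mu'\in\Pc$ and $\mu'[f_v]\ge\varrho/4$, the Donsker--Varadhan formula gives
\[
I(\mu'_{\Lambda_{m+r}}\,|\,G_{m+r})\ge\frac{\varrho^2}{32V_L}|\Lambda_m|-d\log(2m+1).
\]
By Lemma~\ref{lem:finite}(b) we can thus fix $m$, depending on $L$, and then $v$, so that
\begin{equation}\label{eq:barrier}
\mu'\in\Pc,\quad\mu'[f_v]\ge\varrho/4\quad\Longrightarrow\quad\SI(\mu')\ge\varrho^2/(64V_L).
\end{equation}

Take $\mu=\mu_v$, with $2\varepsilon_L\le1$. We may assume that the series in the proposition converges. Then $\SI(\mu T_{2^k})\to0$, so $\mu T_{2^k}[f_v]<\varrho/4$ for large $k$ by \eqref{eq:barrier}. Apply Lemma~\ref{lem:finite}(d) on $[0,2^{k_0}]$ and on the subsequent dyadic intervals. With \eqref{eq:cheap} this yields
\[
\frac\varrho4\le2C|\Lambda_r|\Big(\sqrt{2^{k_0+1}\varepsilon_L}+\sum_{k\ge k_0}\sqrt{2^k\SI(\mu T_{2^k})}\Big).
\]
For $L$ large in terms of $k_0$, the claim follows with $c=\varrho/(16C|\Lambda_r|)$.
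\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Proposition~\ref{prop:pattern} provides $k_1<k_2<\cdots$ and $\mu_j\in\Pc$ with $\SI(\mu_j)\le1$, such that the terms $k_j\le k<k_{j+1}$ of the series for $\mu_j$ add up to at least $c/2$. Let $p_j=1/(j(j+1))$ and $\mu=\sum_jp_j\mu_j$. Convexity and the bound in Lemma~\ref{lem:finite}(b) give $\SI(\mu)\le1$. The inequality $I(pP+(1-p)P'\,|\,G)\ge pI(P\,|\,G)-\log2$ gives $\SI(\mu T_t)\ge p_j\SI(\mu_jT_t)$. By monotonicity in $t$,
\[
\int_1^\infty\sqrt{\SI(\mu T_t)/t}\,\dd t\ge\frac12\sum_{k\ge1}\sqrt{2^k\SI(\mu T_{2^k})}\ge\frac c4\sum_j\sqrt{p_j}=\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
(a) Cut $\Lambda_m$ into cubes of side $1/d$ and insert $\xi\subset\Lambda_m$ cube by cube. By \eqref{eq:summable}, $|H(\xi\,|\,\zeta_{\Lambda_{m+R}^c})-H(\xi)|=o(|\Lambda_m|)$ uniformly in $\xi$ and $\zeta$. Integrating over the points in $S=\Lambda_{m+R}\setminus\Lambda_m$ multiplies the weight of $\xi$ by at most $\e^{\bar b|S|}$. The empty configuration in $S$ alone contributes the factor $\e^{-|S|}$. Both inequalities follow.

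(b) Pack $\Lambda_n$ with $k\sim|\Lambda_n|/|\Lambda_{m+R}|$ non-overlapping translates of $\Lambda_{m+R}$, and let $\Lambda^1,\dots,\Lambda^k$ be their central translates of $\Lambda_m$. By (a), the joint law of these boxes under $G_n$ is at most $\e^{k\varepsilon_m|\Lambda_m|}\bigotimes_iG_{\Lambda^i,\emptyset}$. Relative entropy with respect to a product is superadditive, so every law $P$ in $\Lambda_n$ satisfies
\begin{equation}\label{eq:superadd}
I(P\,|\,G_n)\ge\sum_{i\le k}I(P_{\Lambda^i}\,|\,G_{\Lambda^i,\emptyset})-k\varepsilon_m|\Lambda_m|.
\end{equation}
Take $P=\mu_{\Lambda_n}$, let $n\to\infty$ and then $m\to\infty$. This proves the inequality and the existence of the limit. By (a), also $|\log(\mathrm d\nu_{\Lambda_n}/\mathrm dG_n)|\le\varepsilon_n|\Lambda_n|$ for $\nu\in\G(H)$.

(c) Drive the finite and the infinite dynamics by the same noise, from the same initial points in $\Lambda_n$. By \eqref{eq:lipschitz}, the expected number $u(t)$ of discrepancies in $\Lambda_n$ satisfies $u(t)\le\int_0^t(o(|\Lambda_n|)+\|\bar w\|_1u(s))\dd s$. Hence $u(t)=o(|\Lambda_n|)$. The average over $i$ of the recentred marginals $(\mu^n_t)_{\Lambda^i}$ therefore converges to $(\mu T_t)_{\Lambda_m}$ in total variation. Apply \eqref{eq:superadd} to $\mu^n_t$, use convexity and lower semicontinuity of $I$, and let $m\to\infty$.

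(d) Take $b_n=b$ in (c). This dynamics is reversible for $G_n$, which gives the monotonicity. Let $p_t=\mathrm d\mu^n_t/\mathrm dG_n$ and $I_t=I(\mu^n_t\,|\,G_n)$, and suppose first that $\log p_0$ is bounded. Then $-I_t'=G_n[\int_{\Lambda_n}b\,D_xp_t\,D_x\log p_t\dd x]$. If $f$ is $\mathcal F_{\Lambda_r}$-measurable, put $F=\int_{\Lambda_{n-r}}f\circ\tau_x\dd x$, so that $|D_xF|\le\|\beta\|_1$. We use $(y-z)^2\le\frac{y+z}2(y-z)\log\frac yz$, the Cauchy--Schwarz inequality and the GNZ equation to obtain
\[
\Big|\frac{\mathrm d}{\mathrm dt}\mu^n_t[F]\Big|^2\le\|\beta\|_1^2\,G_n\Big[\int_{\Lambda_n}b\,|D_xp_t|\dd x\Big]^2\le\|\beta\|_1^2\,(-I_t')\,\big(\bar b|\Lambda_n|+\mu^n_t[\#\eta]\big).
\]
Here $\mu^n_t[\#\eta]\le I_0+\log G_n[\e^{\#\eta}]\le I_0+(\e-1)\bar b|\Lambda_n|$. Integration in time gives
\[
|\mu^n_t[F]-\mu^n_0[F]|^2\le\|\beta\|_1^2\,t\,I_0\,(I_0+\e\bar b|\Lambda_n|).
\]
This extends to general $p_0$ by truncation. Divide by $|\Lambda_n|^2$ and use the coupling from (c).
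\end{proof}

\subsection{A hierarchy of hidden fields on the torus}\label{sec:torus}

We work on $\T=\R^d/2n\Z^d$, $n\ge10$, identified with $\Lambda_n$. The symbols $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(\T)$, and constants do not depend on $n$ unless we say so. Functions and measures on $\R^d$ that serve as bounds on $\T$ are understood to be periodized.

We write $\partial_{\theta(x)}$ for functional derivatives and $\nabla$ for the spatial gradient. A functional $f(\theta)$ has \emph{envelope} $\bar f$, a finite measure independent of $\theta$, if its derivative in direction $u$ is $\int u(y)g_y(\theta)\bar f(\mathrm dy)$ with $|g_y|\le1$. An operator is \emph{$K$-local} if it is the sum of a multiplication by a function bounded by $K$ and an integral operator with a symmetric kernel bounded by $K\e^{-|x-y|/K}$.

Let $\sigma_\eta=\one_{B_1(\eta)}$. For measurable $\sigma\colon\T\to[0,1]$ and continuous $\theta\colon\T\to[-3,3]$, put
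\[
W_0(\sigma,\theta)=\gamma\ip\theta\sigma-\log\pi\big[\e^{\gamma\ip\theta{\sigma_\eta}}\big],\qquad
\nu_{0,\theta}(\mathrm d\eta)=\e^{W_0(\sigma_\eta,\theta)}\pi(\mathrm d\eta).
\]
This is an area interaction with a variable coefficient.

\begin{lemma}\label{lem:base}
If $\gamma>0$ is small in terms of $d$, there are $c,C>0$ such that every $\nu=\nu_{0,\theta}$ satisfies
\begin{enumerate}
\item[(a)] $|\nu[\sigma_\eta(x)\,|\,\mathcal F_\Delta]-\nu[\sigma_\eta(x)]|\le C\e^{-\operatorname{dist}(x,\Delta)}$ for Borel sets $\Delta\subset\T$;
\item[(b)] $\|\mu[\sigma_\eta]-\nu[\sigma_\eta]\|^2\le C\,I(\mu\,|\,\nu)$ for all probability measures $\mu$;
\item[(c)] $\Ent_\nu[F]\le C\,\D_\nu(F)$ for all bounded $F>0$;
\item[(d)] $\Var_\nu\ip u{\sigma_\eta}\ge c\|u\|^2-C\|\nabla u\|^2$ for $u\in H^1(\T)$.
\end{enumerate}
\end{lemma}

We fix such a $\gamma$ with $3\gamma|B_1|\le\min(\varepsilon,\log2)$.

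The hidden fields will belong to the finite-dimensional space $X_N$ of real trigonometric polynomials of degree at most $N$. Let $\Pi$ be the orthogonal projection onto $X_N$, and put
\[
A_\ell=\prod_{i=1}^d(1-\ell^2\partial_i^2),\qquad
\|u\|_\ell^2=\ip u{A_\ell u}=\sum_{S\subset\{1,\dots,d\}}\ell^{2|S|}\Big\|\prod_{i\in S}\partial_i\,u\Big\|^2 .
\]
The operator $A_\ell^{-1}$ is convolution with a probability density, whose value at $0$ is $(\coth(n/\ell)/2\ell)^d$. For $n\ge\ell$, the Cauchy--Schwarz inequality in Fourier space thus gives
\begin{equation}\label{eq:sobolev}
\|u\|_\infty\le\ell^{-d/2}\|u\|_\ell,\qquad\|u-\Pi u\|_\infty\le o_N(1)\|u\|_\ell ,
\end{equation}
where $o_N(1)\to0$ as $N\to\infty$ with $n$ and $\ell$ fixed.

\begin{lemma}\label{lem:cov}
Let $0<\alpha\le a$, $a'\ge0$ and $P=a'+a(A_\ell-1)$. Suppose that $\Phi\in C^2(X_N)$ has Hessian $\ip u{B(\phi)u}$, where each $B(\phi)$ is $K$-local and
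\[
\ip u{(P+B(\phi))u}\ge\alpha\|u\|_\ell^2\qquad\text{whenever }\|u\|_\ell<\infty .
\]
Let $\ell\ge\ell_0(d,K,\alpha)$, $n\ge\ell$ and $N\ge N_0(d,K,\alpha,\ell,n)$. Under the probability measure proportional to $\e^{-\ip\phi{P\phi}/2-\Phi(\phi)}\mathrm d\phi$ on $X_N$, functionals $f,g$ with envelopes $\bar f,\bar g$ satisfy
\[
|\Cov(f,g)|\le\frac1\alpha\iint J(x-y)\,\bar f(\mathrm dx)\,\bar g(\mathrm dy),\qquad J(x)=4\ell^{-d}\e^{-\kappa|x|/\ell},
\]
where $\kappa\in(0,1]$ depends only on $d$ and $a/\alpha$.
\end{lemma}

It is essential that $\|J\|_1$ depends neither on $K$ nor on $\ell$. Let $J_*\ge1$ be its value for $a/\alpha=8$. With $c$ from Lemma~\ref{lem:base}(d), set
\[
M=128J_*^2,\qquad a_k=4c\gamma^2M^{-k},\qquad r_k=1+2^{1-k}.
\]

We now define $W_k(\sigma,\theta)$ recursively, for continuous $\theta$ with $|\theta|\le r_k$. In the step from $k$ to $k+1$, write $a=a_k$ and $a'=a_{k+1}$, and fix $r_{k+1}<r''<r'<r_k$. The step uses
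\begin{itemize}
\item a smooth $\psi\colon\R\to[-r_k,r_k]$ with $\psi(s)=s$ for $|s|\le r'$, $0\le\psi'\le1$ and $\psi''$ bounded;
\item a smooth, even, convex $U$ with $U(s)=0$ for $|s|\le r''$ and $U''$ bounded;
\item a length $\ell$ and a cutoff $N$.
\end{itemize}
With $P=a'+a(A_\ell-1)$, define a probability measure on $X_N$ and the next function by
\begin{gather*}
Q_\theta(\mathrm d\phi)\propto\exp\Big(a'\ip\theta\phi-\tfrac12\ip\phi{P\phi}-\int_\T U(\phi(x))\dd x\Big)\mathrm d\phi,\\
W_{k+1}(\sigma,\theta)=\log Q_\theta\big[\e^{W_k(\sigma,\psi\circ\phi)}\big].
\end{gather*}
All $W_k$ are invariant under joint translations of $\sigma$ and $\theta$. The measures $\nu_{k,\theta}=\e^{W_k(\sigma_\eta,\theta)}\pi$ are probability measures, because
\begin{equation}\label{eq:mixture}
\nu_{k+1,\theta}=\int\nu_{k,\psi\circ\phi}\,Q_\theta(\mathrm d\phi).
\end{equation}
Start from the constant field $\theta_j\equiv s\in[-1,1]$ at some level $j$, and iterate $\theta_k=\psi\circ\phi$ with $\phi\sim Q_{\theta_{k+1}}$. This gives random fields with $\nu_{j,s}=\E\,\nu_{k,\theta_k}$ for all $k\le j$.

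\begin{proposition}[The hidden fields generate a summable interaction]\label{prop:hierarchy}
Let $e_1,e_2,\ldots>0$. In each step one can choose $\psi,U,\ell$ independently of $n$, and then $N$ depending on $n$, so that the following holds whenever $n$ is at least as large as the lengths $\ell$ used so far.
\begin{enumerate}
\item[(i)] There is $K_k$ such that $|\partial_{\theta(x)}W_k|\le K_k$, the operator $S=-\partial_\theta^2W_k$ is $K_k$-local, and $\ip u{Su}\ge\frac{a_k}4\|u\|^2-K_k\|\nabla u\|^2$.
\item[(ii)] The function $q_k(x)=\partial_{\sigma(x)}W_k$ is bounded by $3\gamma$. It has envelope $v_k(x-\cdot)$ in $\theta$ and envelope $w_k(x-\cdot)$ in $\sigma$. Here $v_k$ and $w_k$ are even and do not depend on $n,\sigma,\theta$, the total mass of $v_k$ tends to $0$, and $w_k$ increases to some $w_\infty\in L^1(\R^d)$.
\item[(iii)] For $k\le j$ and all $x$, we have $\E[(\theta_k(x)-s)^2]^{1/2}\le\sum_{i>k}e_i$.
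\end{enumerate}
\end{proposition}

\begin{proof}
For $k=0$, part (i) follows from Lemma~\ref{lem:base}(a),(d). Also $q_0=\gamma\theta$, so $v_0$ is $\gamma$ times the Dirac mass and $w_0=0$. We carry out the step from $k$ to $k+1$. Let $\widetilde Q$ be the probability measure proportional to $\e^{W_k(\sigma,\psi\circ\phi)}Q_\theta$. For $\sigma=\sigma_\eta$, this is the law of $\phi$ given the points.

\emph{Step 1: convexity of $\widetilde Q$.} This measure has the form in Lemma~\ref{lem:cov}, with
\begin{gather*}
\Phi(\phi)=\int U(\phi)-W_k(\sigma,\psi\circ\phi)-a'\ip\theta\phi,\\
\ip u{B(\phi)u}=\int\big(U''(\phi)-\psi''(\phi)\,\partial_\theta W_k\big)u^2+\ip{\psi'(\phi)u}{S\,\psi'(\phi)u}.
\end{gather*}
Let $K'$ be a bound for the operator norm of $S$, depending only on $K_k$ and $d$. Replacing the last term by $\ip u{Su}$ causes an error of at most
\[
2K'\|u\|\,\|u\one_{|\phi|>r'}\|\le\frac a8\|u\|^2+\frac{8K'^2}a\|u\one_{|\phi|>r'}\|^2 .
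\]
Choose $U$ with $U''(s)\ge K_k\|\psi''\|_\infty+8K'^2/a$ for $|s|\ge r'$. Then $\ip u{Bu}\ge\frac a8\|u\|^2-K_k\|\nabla u\|^2$, and $B$ is $K$-local with $K$ independent of $\ell$. Since $\ip u{(A_\ell-1)u}\ge\ell^2\|\nabla u\|^2$, we get $P+B\ge\frac a8A_\ell$ once $7a\ell^2\ge8K_k$.

So for large $\ell$ and $N$, Lemma~\ref{lem:cov} applies to $\widetilde Q$ with $\alpha=a/8$, uniformly in $\sigma$ and $\theta$. It also applies to $Q_\theta$ with $\alpha=a'$, because $P\ge a'A_\ell$ and $U''\ge0$.

\emph{Step 2: $Q_\theta$ hardly feels $U$.} The operator
\[
\Gamma=a'P^{-1}=\sum_{i\ge1}M^{-1}(1-M^{-1})^{i-1}A_\ell^{-i}
\]
is convolution with a probability density, so $|\Gamma\theta|\le r_{k+1}$. For $t\in[0,1]$, let $Q^t$ be $Q_\theta$ with $tU$ in place of $U$, and let $m_t=Q^t[\phi]$. The Brascamp--Lieb inequality \cite{BL} and \eqref{eq:sobolev} give $\Var_{Q^t}\phi(x)\le1/(a'\ell^d)$. Integration by parts gives $Pm_t=\Pi(a'\theta-tQ^t[U'(\phi)])$. For large $N$ it follows that
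\begin{equation}\label{eq:mean}
\|m_t-\Gamma\theta\|_\infty\le\frac{2t}{a'}\sup_xQ^t\big[|U'(\phi(x))|\big]+o_N(1).
\end{equation}
For $|y|\le\bar r:=(r_{k+1}+r'')/2$ we have $|U'(z)|+U''(z)\le C_U(z-y)^2$ for all $z$. As long as $\|m_t\|_\infty\le\bar r$, the expectations of $|U'(\phi(x))|$ and $U''(\phi(x))$ are therefore at most $C_U/(a'\ell^d)$. For large $\ell$ and $N$, \eqref{eq:mean} then gives the strict inequality $\|m_t\|_\infty<\bar r$. It also gives this at $t=0$. By continuity the bound persists up to $t=1$. As $\psi$ is $1$-Lipschitz and fixes $\Gamma\theta(x)$, we can arrange that
\begin{equation}\label{eq:prior}
Q_\theta[U''(\phi(x))]\le a',\qquad Q_\theta\big[(\psi(\phi(x))-\Gamma\theta(x))^2\big]\le e_{k+1}^2 .
\end{equation}
Since $\Gamma$ is an average, the second bound and Minkowski's inequality give (iii).

\emph{Step 3: proof of (i).} We have
\begin{equation}\label{eq:derivatives}
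\partial_\theta W_{k+1}=a'\big(\widetilde Q[\phi]-Q_\theta[\phi]\big),\qquad
-\partial^2_\theta W_{k+1}=a'^2\big(\Cov_{Q_\theta}\phi-\Cov_{\widetilde Q}\phi\big).
\end{equation}
Locality of the Hessian follows from Lemma~\ref{lem:cov}. By Brascamp--Lieb, $\Var_{\widetilde Q}\ip u\phi\le8\|u\|^2/a$. The Cram\'er--Rao inequality bounds a covariance matrix from below by the inverse of the mean Hessian of the potential. With \eqref{eq:prior} it gives
\[
\Var_{Q_\theta}\ip u\phi\ge\ip{\Pi u}{(P+a')^{-1}\Pi u}\ge\frac1{2a'}\|u\|^2-K''\|\nabla u\|^2 .
\]
The last step compares Fourier symbols. Its constant $K''$ is independent of $n$ and $N$, provided that $X_N$ contains all frequencies of modulus at most one. Since $M\ge32$, we have $a'^2(\frac1{2a'}-\frac8a)\ge a'/4$, which is the required lower bound.

It remains to bound $\widetilde Q[\phi(x)]$. Replace $\Phi(\phi)$ by $t\Phi(\phi)+(1-t)\Phi(-\phi)$, $t\in[\frac12,1]$. Lemma~\ref{lem:cov} applies for each $t$, and the mean vanishes at $t=\frac12$ by symmetry. The $t$-derivative of the mean is $-\Cov(\phi(x),\Phi(\phi)-\Phi(-\phi))$. As $U$ is even, the second argument has envelope $(2K_k+6a')\mathrm dy$. So the derivative is bounded independently of $n$.

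\emph{Step 4: proof of (ii).} We have $q_{k+1}(x)=\widetilde Q[q_k(x)]$, with $q_k$ evaluated at $(\sigma,\psi\circ\phi)$. Hence
\begin{align*}
\partial_{\theta(y)}q_{k+1}(x)&=a'\Cov_{\widetilde Q}(q_k(x),\phi(y)),\\
\partial_{\sigma(y)}q_{k+1}(x)&=\widetilde Q[\partial_{\sigma(y)}q_k(x)]+\Cov_{\widetilde Q}(q_k(x),q_k(y)).
\end{align*}
By Lemma~\ref{lem:cov} and $|\psi'|\le1$, we may take
\[
v_{k+1}=\frac8M\,v_k*J,\qquad w_{k+1}=w_k+\frac8{a_k}\,v_k*J*v_k .
\]
The mass of $v_k$ is then $\gamma(8J_*/M)^k$, and the choice of $M$ gives
\[
\|w_{k+1}-w_k\|_1=\frac{8J_*\gamma^2}{a_0}\Big(\frac{64J_*^2}M\Big)^k=\frac{8J_*\gamma^2}{a_0}\,2^{-k}.\qedhere
\]
\end{proof}

\begin{proposition}[Functional inequalities on the torus]\label{prop:mlsi}
Let $m_0<m_1<\cdots$ be positive integers. If the $e_i$ are small enough, there is $C$ such that the following holds for $\nu=\nu_{j,s}$, $s\in[-1,1]$, $k\le j$ and bounded $F>0$:
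\begin{align}
\Ent_\nu[F]&\le CM^k\D_\nu(F)+CM^{-k}|\Lambda_n|\,\nu[F],\label{eq:defective}\\
\Ent_\nu[F]&\le CM^k\D_\nu(F)\qquad\text{if $F$ is $\mathcal F_{\Lambda_{m_k}}$-measurable and $n>m_k+1$.}\label{eq:local}
\end{align}
\end{proposition}

\begin{proof}
Let $g_k(\theta)=\nu_{k,\theta}[F]$ and $\D_k(\theta)=\D_{\nu_{k,\theta}}(F)$. We claim that
\begin{equation}\label{eq:induction}
\|\partial_\theta g_k\|^2\le C_0\,g_k\D_k,\qquad\Ent_{\nu_{k,\theta}}[F]\le c_k\D_k,\qquad c_{k+1}=c_k+\frac{C_0}{2a_{k+1}} .
\end{equation}
For $k=0$ this follows from Lemma~\ref{lem:base}(b),(c), because $\partial_{\theta(x)}g_0=\gamma\Cov(F,\sigma_\eta(x))$.

The potential of $Q_\theta$ has Hessian at least $a'$. So $Q_\theta$ satisfies the Bakry--\'Emery logarithmic Sobolev inequality and the resulting bound on means \cite{BGL}:
\begin{equation}\label{eq:BE}
\Ent_{Q_\theta}[g]\le\frac1{2a'}Q_\theta\big[\|\partial_\phi g\|^2/g\big],\qquad
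\|Q'[\phi]-Q_\theta[\phi]\|^2\le\frac2{a'}I(Q'\,|\,Q_\theta).
\end{equation}
Take $g(\phi)=g_k(\psi\circ\phi)$ and $Q'\propto gQ_\theta$. Since $\partial_\theta g_{k+1}=a'\Cov_{Q_\theta}(g,\phi)$, and $\D_\nu$ is linear in $\nu$,
\[
\|\partial_\theta g_{k+1}\|^2/g_{k+1}\le2a'\Ent_{Q_\theta}[g]\le C_0\D_{k+1}.
\]
The chain rule for the entropy of the mixture \eqref{eq:mixture} completes the proof of \eqref{eq:induction}. Thus $c_k\le CM^k$, and a second use of the chain rule gives
\begin{equation}\label{eq:chain}
\Ent_\nu[F]\le CM^k\D_\nu(F)+\Ent[g_k(\theta_k)],
\end{equation}
where the last entropy refers to the law of $\theta_k$. We bound it in two ways, and assume $\nu[F]=1$.

For \eqref{eq:defective}, let $O_k=|\Lambda_n|^{-1}\sup_{\sigma,\theta,\theta'}|W_k(\sigma,\theta)-W_k(\sigma,\theta')|$, so that $O_0\le6\gamma$. We have $I(\widetilde Q\,|\,Q_\theta)\le O_k|\Lambda_n|$ and $\|\theta-\theta'\|\le6|\Lambda_n|^{1/2}$. By \eqref{eq:derivatives} and \eqref{eq:BE},
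\[
O_{k+1}/a_{k+1}\le\sqrt{72M\,O_k/a_k}.
\]
Hence $O_k\le CM^{-k}$. Finally $\Ent[g_k(\theta_k)]\le\log(\sup g_k/\inf g_k)\le O_k|\Lambda_n|$.

For \eqref{eq:local}, let $p_k(\xi;\theta)$ be the density of $(\nu_{k,\theta})_{\Lambda_m}$ with respect to $\pi_{\Lambda_m}$. The points in $\Lambda_m$ change $\gamma\ip\theta{\sigma_\eta}$ by at most $3\gamma|\Lambda_{m+1}|$. So there is $C_m$ with
\begin{equation}\label{eq:density}
C_m^{-1}\le p_k\le C_m
\end{equation}
for $k=0$, and by \eqref{eq:mixture} for all $k$. We have
\[
\partial_{\theta(x)}p_0=\gamma p_0\big(\nu_{0,\theta}[\sigma_\eta(x)\,|\,\eta_{\Lambda_m}=\xi]-\nu_{0,\theta}[\sigma_\eta(x)]\big).
\]
By Lemma~\ref{lem:base}(a), $p_0$ has an envelope of mass at most $C_m$, after enlarging $C_m$. Next, $\partial_\theta p_{k+1}=a'\Cov_{Q_\theta}(p_k(\xi;\psi\circ\phi),\phi)$. By Lemma~\ref{lem:cov}, $p_k$ has an envelope of mass at most $C_mM_1^k$, where $M_1$ is the value of $\|J\|_1$ for $a/\alpha=M$. Neither $C_m$ nor $M_1$ depends on the $e_i$. We may therefore require
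\[
C_{m_k}^2M_1^k\sum_{i>k}e_i\le\tfrac13\qquad\text{for all }k\ge0 .
\]
Let $m=m_k$ and $Y(\xi)=p_k(\xi;\theta_k)/\E p_k(\xi;\theta_k)$. Comparing $\theta_k$ with the constant field $s$ and using Proposition~\ref{prop:hierarchy}(iii), we get $\E(Y(\xi)-1)^2\le1/9$ for every $\xi$. Now $g_k(\theta_k)-1=\nu[(F-1)(Y-1)]$, so
\[
\Ent[g_k(\theta_k)]\le\E(g_k(\theta_k)-1)^2\le\nu\big[(\sqrt F-1)^2\big]\,\nu\big[(\sqrt F+1)^2\,\E(Y-1)^2\big]\le\tfrac49\Ent_\nu[F].
\]
In the last step we used $\nu[(\sqrt F-1)^2]\le\Ent_\nu[F]$. This term is absorbed in the left side of \eqref{eq:chain}.
\end{proof}

\subsection{The infinite-volume limit}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We may assume $\omega(m)\le1+\log m$. Choose $m_k$ increasing so that $\omega(m)\ge M^{k+1}$ for $m>m_k$. Choose the $e_i$ as in Proposition~\ref{prop:mlsi}, and also so that $\sum_ie_i\le c_*/8$, where $c_*=\e^{-2|B_2|}$. Let $j(n)\to\infty$ so slowly that the first $j(n)$ lengths $\ell$ are at most $n$. Put $\nu^n_s=\nu_{j(n),s}$.

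\emph{The energy function.} Let $\Sigma$ be the set of functions $(1-t)\sigma_\eta+t\sigma_{\eta'}$ on $\R^d$, with $t\in[0,1]$ and $\eta,\eta'\in\Omega$. It is totally bounded for the pseudometric $\int w_\infty|\sigma-\sigma'|$. Indeed, points outside a large box hardly matter. Moving the remaining points $\xi$ to a grid, by at most $h$ each, changes $\sigma_\xi$ only on $B_{1+h}(\xi)\setminus B_{1-h}(\xi)$. This set has volume $O(h)$ uniformly in $\xi$, because Voronoi cells are star-shaped and so $r^{-d}|B_r(\xi)|$ is non-increasing in $r$.

For $\sigma\in\Sigma$, let $q^n(x;\sigma)$ be $q_{j(n)}(x)$ evaluated at $(\sigma|_{\Lambda_n},0)$. Proposition~\ref{prop:hierarchy}(ii) gives
\[
|q^n(0;\sigma)-q^n(0;\sigma')|\le\int w_\infty|\sigma-\sigma'|+\int_{\Lambda_n^c}w_\infty .
\]
By the Arzel\`a--Ascoli argument, $q^n(0;\cdot)$ converges uniformly on $\Sigma$ along a subsequence, to which we restrict from now on. Call the limit $q(0;\cdot)$ and put $q(x;\sigma)=q(0;\sigma(x+\cdot))$. Then $|q|\le3\gamma$ and
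\begin{equation}\label{eq:q}
|q(x;\sigma)-q(x;\sigma')|\le\int w_\infty(x-y)|\sigma-\sigma'|(y)\dd y .
\end{equation}
By translation invariance on the torus, $\sup_\sigma|q^n(x;\sigma)-q(x;\sigma)|\to0$ as $n-|x|_\infty\to\infty$.

Let $H_n(\eta)=W_{j(n)}(0,0)-W_{j(n)}(\sigma_\eta,0)$, so that $\nu^n_0\propto\e^{-H_n}\pi$. Differences of $H_n$ are integrals of $q^n$ along segments. Thus $H=\lim_nH_n$ exists on finite configurations, and
\begin{equation}\label{eq:H}
H(\eta')-H(\eta)=-\int_0^1\!\!\int(\sigma_{\eta'}-\sigma_\eta)(x)\,q\big(x;(1-t)\sigma_\eta+t\sigma_{\eta'}\big)\dd x\dd t .
\end{equation}
This gives $|\log b|\le3\gamma|B_1|\le\varepsilon$. If $\xi\subset B_1(x)$, then $\sigma_{\xi\cup\eta}-\sigma_\eta$ is supported in $B_2(x)$ and depends on $\eta$ only through $\eta_{B_3(x)}$. By \eqref{eq:q}, $H$ is therefore summable with $R=3$ and $w=w_\infty*\one_{B_2}$.

The versions of $\sigma_\eta$ on $\T$ and on $\R^d$ differ only near $\partial\Lambda_n$. Comparing \eqref{eq:H} with its analogue for $H_n$ thus yields
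\begin{equation}\label{eq:compare}
\sup_{\eta\subset\Lambda_n}|H_n(\eta)-H(\eta)|=o(|\Lambda_n|),\qquad
\lim_{n-|x|_\infty\to\infty}\ \sup_{\eta,s}|b_{n,s}(x,\eta_{\Lambda_n})-b(x,\eta)|=0,
\end{equation}
where $b_{n,s}$ is the Papangelou intensity of $\nu^n_s$. The second limit is uniform in $s$, because changing the top field from $0$ to $s$ changes $q_{j(n)}$ by at most the mass of $v_{j(n)}$.

\emph{Proof of (i).} By the GNZ equation for $\nu_{0,\theta_0}$, the intensity of $\nu^n_s$ is the expectation of $\exp(\gamma\int_{B_1}\theta_0(1-\sigma_\eta))$ under the joint law of $(\theta_0,\eta)$. Replacing $\theta_0$ by $s$ changes it by at most $2\gamma|B_1|\sum_ie_i\le c_*\gamma|B_1|/4$. Birth rates are at most $2$, so $\eta\cap B_2=\emptyset$ has probability at least $c_*$. Put $\rho_\pm=1\pm c_*\gamma|B_1|/4$. The intensity is then at least $\rho_+$ for $s=1$ and at most $\rho_-$ for $s=-1$. It is continuous in $s$, so each $\rho\in[\rho_-,\rho_+]$ is the intensity of some $\nu^n_{s_n}$.

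By \eqref{eq:density}, along a further subsequence the densities of $\nu^n_{s_n}$ on every $\Lambda_m$ converge weakly-$*$ in $L^\infty(\pi)$. The limits define $\nu_\rho\in\Pc$, of intensity $\rho$. The GNZ equations pass to the limit, by \eqref{eq:compare} and because $b(x,\cdot)$ is a uniform limit of local functions. Hence $\nu_\rho\in\G(H)$.

Inequality \eqref{eq:local} passes to the limit as well. Indeed, the integrand of $\D$ is local and non-negative, and if it is not $\pi$-integrable then $\D_{\nu_\rho}(F)=\infty$ by \eqref{eq:density}. Given $m$, take the least $k$ with $m\le m_k$. Then $M^k\le\omega(m)$, which proves the MLSI in (i).

Applying it to $1+tf$ and letting $t\to0$ gives $\Var_{\nu_\rho}f\le2C\omega(m)\,\nu_\rho[\int|D_xf|^2\dd x]$ for bounded $\mathcal F_{\Lambda_m}$-measurable $f$. So the average of the translates of a bounded local function over $\Lambda_m$ has variance $O(m^{-d}\log m)$, and $\nu_\rho$ is ergodic.

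\emph{Proof of (ii).} Let $\SI(\mu)<\infty$. Let $\mu^n_t$ be the dynamics with birth rates $b_{n,0}\ge1/2$ started from $\mu_{\Lambda_n}$, and let $i_n(t)=|\Lambda_n|^{-1}I(\mu^n_t\,|\,\nu^n_0)$. If the logarithm of the initial density is bounded, \eqref{eq:defective} gives $i_n\le-CM^ki_n'+CM^{-k}$ for $k\le j(n)$, with a new constant $C$. Therefore
\[
i_n(t)\le CM^{-k}+\e^{-t/(CM^k)}i_n(0).
\]
This extends to all initial densities by truncation and lower semicontinuity. By \eqref{eq:compare} we may replace $\nu^n_0$ by $G_n$ at a cost of $o(1)$. Lemma~\ref{lem:finite}(b),(c) then give
\begin{equation}\label{eq:decay}
\SI(\mu T_t)\le CM^{-k}+\e^{-t/(CM^k)}\SI(\mu)\qquad\text{for all }k\ge0,\ t\ge0 .
\end{equation}
Put $t_0=C\log(1+\SI(\mu))$ and $t_k=t_{k-1}+CM^k\log((C+1)M)$. Iterating \eqref{eq:decay} gives $\SI(\mu T_{t_k})\le(C+1)M^{-k}$. Since $t_k-t_0=O(M^k)$, the product $t\,\SI(\mu T_t)$ is bounded by a constant for $t\ge2t_0$. For $t\le2t_0$, the case $k=0$ of \eqref{eq:decay} gives $t\,\SI(\mu T_t)\le2Ct_0+C\SI(\mu)\le(2C^2+C)\SI(\mu)$.
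\end{proof}

\subsection{The two technical lemmas}\label{sec:technical}

The first proof combines the Helffer--Sj\"ostrand representation \cite{HS} with exponential weights in the manner of Combes and Thomas \cite{CT}.

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $\mathcal A$ be the Langevin generator of the measure on $X_N$. The representation states that $\Cov(f,g)=\E\ip{\partial_\phi f}v$, where $v\colon X_N\to X_N$ is the weak solution of
\[
-\mathcal Av+\Pi(P+B(\phi))v=\Pi\,\partial_\phi g .
\]
By linearity we may assume that $\partial_\phi g$ is the Dirac mass at $y$ times a function of $\phi$ bounded by one. It then suffices to show $\E|v(x)|\le J(x-y)/\alpha$.

Let $\chi(x)=\frac\kappa\ell\sum_i\operatorname{dist}(x_i,y_i)$ and $z=\e^\chi v$. Test the equation with $\Pi(\e^{2\chi}v)$. The term with $\mathcal A$ is non-negative, because $\Pi\e^{2\chi}\Pi$ is positive and does not depend on $\phi$. In the term with $P$, the projection can be dropped. In the other two terms it can be dropped with an error controlled by \eqref{eq:sobolev}. For large $N$ we obtain
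\[
\E\ip{\e^\chi z}{(P+B)\e^{-\chi}z}\le\frac\alpha6\E\|z\|_\ell^2+2\ell^{-d/2}\E\|z\|_\ell .
\]
In the quadratic form of $A_\ell$, the conjugation replaces each $\ell\partial_i$ by $\ell\partial_i\pm\ell\partial_i\chi$. The function $\ell\partial_i\chi$ depends only on $x_i$ and is bounded by $\kappa$. So the form of $P$ changes by at most $C_d\kappa a\|z\|_\ell^2$, and we choose $\kappa$ with $C_d\kappa a\le\alpha/6$.

The multiplication part of $B$ is unchanged by the conjugation. Its kernel changes by at most $K\e^{-|x-x'|/K}(\e^{\sqrt d|x-x'|/\ell}-1)$. By Schur's test this has operator norm at most $\alpha/6$ for $\ell\ge\ell_0$. Altogether, $\frac\alpha2\E\|z\|_\ell^2\le2\ell^{-d/2}\E\|z\|_\ell$. By \eqref{eq:sobolev},
\[
\E|v(x)|\le\e^{-\chi(x)}\ell^{-d/2}\E\|z\|_\ell\le4\alpha^{-1}\ell^{-d}\e^{-\kappa|x-y|/\ell}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:base} collects high-temperature estimates. Homogeneous versions of (c) appear in \cite{DP,JKSZ2}. We need uniformity in $\theta$, and so we give a proof.

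\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $\mathcal C(s)$ be the class of probability measures proportional to $\exp(\int g_x\dd x)\,\pi^z$. Here $\pi^z$ is the Poisson process of intensity $z\le1$, and $g_x$ is $\mathcal F_{B_2(x)}$-measurable with $|g_x|\le s$. Throughout, $f_x$ denotes $\mathcal F_{B_2(x)}$-measurable functions with $|f_x|\le1$. We prove (a) and (b) for these, in place of $\sigma_\eta(x)$.

(a) We use the graphical construction of \cite{FFG}. For $\nu\in\mathcal C(s)$, the birth rate has range $4$ and lies between $z\e^{-2s|B_2|}$ and $z\e^{2s|B_2|}$. Propose births at the upper rate at all real times, with exponential lifetimes and uniform acceptance marks. Call a proposal \emph{doubtful} if its mark lies between the two rates. Only for these does acceptance depend on the configuration.

Consider chains of $i$ doubtful proposals, where the first lies in $B_2(x)$ and is alive at time $0$, and each further one is alive at the birth of its predecessor and within distance $4$ of it. By the Mecke formula, their expected number is at most $(C_ds)^i$. Fix $s=s_0$ with $C_ds_0\le\e^{-4}$. Then the chains have bounded length almost surely, and the proposals determine stationary samples of $\nu$ and of $\nu[\,\cdot\,|\,\eta_\Delta=\xi]$. For $\operatorname{dist}(x,\Delta)>2$, the two agree on $B_2(x)$ unless some chain has $4i+2\ge\operatorname{dist}(x,\Delta)$. This proves (a) on $\mathcal C(s_0)$.

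(b) By (a), $\Var\int u(x)f_x\dd x\le C\|u\|^2$ on $\mathcal C(s_0)$. Let $\nu\in\mathcal C(s_0/2)$, which covers $\nu_{0,\theta}$ for small $\gamma$, and let $u(x)=\mu[f_x]-\nu[f_x]$. For $0\le t\le s_0/4$, the tilt of $\nu$ by $\exp(t\int uf_x\dd x)$ lies in $\mathcal C(s_0)$. The Donsker--Varadhan formula thus gives $t\|u\|^2\le I(\mu\,|\,\nu)+Ct^2\|u\|^2/2$. For small $t$ we get $\|u\|^2\le C_1I(\mu\,|\,\nu)$, with $C_1$ depending only on $d$.

(c) We may assume that $\nu[F]=1$ and, adding a small constant first, that $\log F$ is bounded. Let $b\in[\frac12,2]$ be the Papangelou intensity of $\nu$. That of $\mu=F\nu$ is $b^\mu=b\,(F+D_xF)/F$. Give the points independent uniform marks in $[0,1]$, and let $\mu^t,\nu^t$ be the conditional laws given the points with marks below $t$. By the GNZ equation, the marked processes have stochastic intensities $\mu^t[b^\mu(x,\cdot)]$ and $\nu^t[b(x,\cdot)]$. With $\Upsilon(p,q)=p\log\frac pq-p+q$, the likelihood formula for marked point processes \cite{Jac} gives
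\[
I(\mu\,|\,\nu)=\E_\mu\int_0^1\!\!\int\Upsilon\big(\mu^t[b^\mu],\nu^t[b]\big)\dd x\dd t .
\]
The function $\Upsilon$ is convex. Young's inequality $py\le\Upsilon(p,q)+q(\e^y-1)$ with $y=\log(q/q')$ shows that $\Upsilon(p,q')\le2\Upsilon(p,q)+(q-q')^2/q'$. So the integrand is at most
\[
2\mu^t[\Upsilon(b^\mu,b)]+2(\mu^t[b]-\nu^t[b])^2 .
\]
As $\Upsilon(p,q)\le(p-q)\log\frac pq$, the first term contributes at most $4\D_\nu(F)$. Under $\nu^t$, the law of the remaining points is in $\mathcal C(s_0/2)$, and $|b-1|\le C_d\gamma$. By (b), the second term contributes at most
\[
2C_1C_d^2\gamma^2\int_0^1\E_\mu I(\mu^t\,|\,\nu^t)\dd t\le2C_1C_d^2\gamma^2I(\mu\,|\,\nu).
\]
For small $\gamma$ this is absorbed in the left side.

(d) Choose at least $c|\Lambda_n|$ points $x_i$ at mutual distances greater than $4$, and condition on $\eta$ outside $\bigcup_iB_1(x_i)$. The configurations in these balls become independent, and $\ip u{\sigma_\eta}$ is a constant plus the sum of the independent variables $Z_i=\int_{B_2(x_i)}u\sigma_\eta$.

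With probability at least $c$, no conditioned point lies in $B_3(x_i)$. In that case the law in $B_1(x_i)$ has density at least $c$ with respect to $\pi$. Moreover $Z_i=0$ for the empty configuration, and $Z_i=(\one_{B_1}*u)(y)$ for the configuration $\{y\}$. The conditional variance of $Z_i$ is then at least $c\int_{B_1(x_i)}(\one_{B_1}*u)^2$. Summing over $i$ and averaging over translations of the family $(x_i)$ gives $\Var_\nu\ip u{\sigma_\eta}\ge c\|\one_{B_1}*u\|^2$. Finally, $\|\one_{B_1}*u-|B_1|u\|\le|B_1|\,\|\nabla u\|$.
\end{proof}

\end{document}
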